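\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\numberwithin{algorithm}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\iprod}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cost}{\mathcal{C}}
\newcommand{\Idx}{\mathcal{I}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Id}{Id}

\title{Jacobian tracking and the deterministic oracle complexity\\
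of smooth bilevel parameter learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Single-loop methods for bilevel parameter learning track the inner solution together with either its Jacobian or one adjoint vector.
We determine how far their cost can be reduced by any deterministic method that calls the problem data and given contractive solvers as black boxes.
The data have Lipschitz derivatives, the outer problem may be nonconvex, and the inner dimension is unrestricted.
Suppose that there are $n$ parameters, that $W\le n$ calls can be made in each round, and that the solvers contract by the factor $1-1/T$.
For small $\eps$, and $n$ at least of order $\log^2(WT/\eps)$, the worst-case number of rounds needed to find an $\eps$-stationary point is then of order
\[
    \eps^{-2}+T\min\bigl\{\eps^{-2},\,\sqrt{n/W}\,\eps^{-3/2}\bigr\}.
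\]
A single-loop method with a lazily updated Jacobian attains this bound.
The lower bound already holds when the inner problem is quadratic denoising, solved by primal-dual proximal splitting.
Its proof uses a smooth binary counter to force far more linear solves than there are parameters, and shows that these solves cannot share their cost.
\end{abstract}

\section{Introduction}

Regularisation weights and sampling patterns for inverse imaging problems can be learned by bilevel optimisation \cite{KP,Sherry}.
With the inner problem represented by its optimality condition, the task is to solve
\begin{equation}
    \label{eq:problem}
    \min_{\alpha\in\R^n}~\Phi(\alpha)+R(\alpha)
    \quad\text{with}\quad
    \Phi:=J\circ S
    \quad\text{and}\quad
    G(S(\alpha);\alpha)=0.
\end{equation}
Here $S(\alpha)$ is a reconstruction, $J$ measures its quality, and $R$ is a convex regulariser.
The inner variable is very large, while the number $n$ of parameters is often modest.

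Suonper\"a and Valkonen \cite{SV} solve \eqref{eq:problem} with one step of an inner algorithm and one step of a linear system splitting per outer step.
They prove local linear convergence under local strong convexity.
Their method has two notable costs.
It tracks the whole Jacobian $S'(\alpha)$, so every iteration works on $n$ linear systems; in their MRI experiment $n=75$.
Moreover, if the solvers contract by the factor $1-1/T$, their outer step length is at most of order $1/T$.
Dizon and Valkonen \cite{DV} extend the theory to nonconvex problems, and remove the first cost by replacing the Jacobian with one reduced adjoint vector.
Their step length bound still deteriorates with $T$.

We ask how the cost must depend on $n$ and $T$ together, and when the Jacobian is worth tracking.
We answer this for deterministic methods that seek an $\eps$-stationary point, making up to $W\le n$ black-box calls to the data and the solvers in each round.
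Thus $W=1$ counts all calls, while $W=n$ corresponds to counting the iterations of \cite{SV}.
Up to absolute factors, the optimal number of rounds is
\begin{equation}
    \label{eq:cost}
    \Cost:=\frac{L\Delta}{\eps^2}
    +\frac{T\Delta}{\eps^2}\min\Bigl\{\Lambda\pi_u^2,\ \sqrt{\ell\Lambda\pi_u\pi_p\,\eps}\Bigr\}
    \quad\text{for}\quad \ell:=\lceil n/W\rceil .
\end{equation}
Here $\Delta$ is the initial optimality gap, and $L$, $\pi_u$, and $\pi_p$ are global Lipschitz factors of $\nabla\Phi$, $S$, and $S'$.
The last two are the tracking parameters of \cite{SV}.
The constant $\Lambda$ bounds the curvature of the Lagrangian in the inner variable.
Both the upper and the lower bound need $\eps$ to be below a threshold that does not depend on $n$, $W$, or $T$.
The lower bound also needs $L\ge\Lambda\pi_u^2$, and $n$ at least of order $\log^2(WTL\Delta/\eps^2)$.
It uses an infinite-dimensional inner variable and a nonconvex $\Phi$, and says nothing about local linear rates or randomised methods.

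The first entry of the minimum in \eqref{eq:cost} is attained with the reduced adjoint alone.
The Jacobian improves on it when $n/W$ is small compared with $\Lambda\pi_u^3/(\pi_p\eps)$.
The solver speed $T$ then disappears from the $\eps^{-2}$ term.
The price is the factor $\sqrt{n/W}$ in the $\eps^{-3/2}$ term, and our main result is that this price cannot be lowered.

The closest complexity results do not involve $n$.
For strongly convex inner problems of condition number $\kappa$, Chen, Ji, and Zhang \cite{CJZ} give the upper bound $\tilde O(\kappa^{7/2}\eps^{-2})$ and the lower bound $\Omega(\kappa^{5/2}\eps^{-2})$.
Single-loop methods reach $O(\kappa^4\eps^{-2})$ \cite{YWL}.
In all of these bounds the cost of an inner solve multiplies $\eps^{-2}$.
The lower bounds of \cite{CJZ}, like the sequential and parallel single-level ones of \cite{CDHS,ZHTS}, spend at least one new outer dimension on each link of a chain.
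They need $n$ to be at least of order $\eps^{-2}$, and so cannot detect the second entry of the minimum.
Single-level problems in fixed dimension are studied in \cite{BM,HZ}.

In Section~\ref{sec:upper} we prove the upper bound.
The main ingredients of the algorithm are known.
Quirynen, Gros, and Diehl \cite{QGD} combine an iterated Jacobian with an adjoint vector in an inexact Newton method, and show that this preserves the local contraction rate of the inner solver.
The underlying identity is that of adjoint error correction \cite{PG}.
Updating a derivative only periodically leads to a square root of the dimension also in the upper bounds of Doikov, Chayti, and Jaggi \cite{DCJ}.
We add a cap on the steps and an average of the inner iterates, which give a global estimate with the right dependence on $T$.

The rest of the paper proves the lower bound.
In Section~\ref{sec:inner} we construct an inner problem on which every new solution costs of the order of $T$ calls, however the right-hand sides are superposed.
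In Section~\ref{sec:outer} we construct a smooth binary counter that reuses a few outer dimensions, and needs a new inner solution for each increment.
We combine the two in Section~\ref{sec:lower} through a resisting oracle in the manner of \cite{NY,CDHS}.
The counter also gives the first term of \eqref{eq:cost} in polylogarithmic dimension; we claim no priority for that single-level statement.
One smoothness estimate is left to Appendix~\ref{sec:smooth}.

\subsection*{Notation and basic concepts}

We write $G_u$ and $G_\alpha$ for partial Fr\'echet derivatives, and $wB$ for the composition of a functional $w$ with a linear operator $B$.
Functionals on $\R^n$ are identified with vectors.
Operators and functionals carry the induced norms, and $\norm{u}_Q^2:=\iprod{Qu}{u}$.
We call $\alpha$ \emph{$\eps$-stationary} if $\dist(0,\nabla\Phi(\alpha)+\partial R(\alpha))\le\eps$.
The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

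\section{A corrected tracking method}
\label{sec:upper}

We describe the cost model in Section~\ref{sec:model} and the algorithm in Section~\ref{sec:algorithm}.
We state our assumptions in Section~\ref{sec:assumptions}, and prove the upper bound in Section~\ref{sec:convergence}.

\subsection{Problem description and cost model}
\label{sec:model}

Let $U$ and $Z$ be Banach spaces, and let $J:U\to\R$ and $G:U\times\R^n\to Z$ be continuously differentiable.
Let $R$ be convex, proper, and lower semicontinuous.
An \emph{instance} consists of these data, an inner algorithm $A_u:U\times\R^n\to U$, and boundedly invertible linear operators $N(u;\alpha):U\to Z$.
The latter are the easily inverted parts of a splitting of $G_u(u;\alpha)$.

A \emph{call} returns, for arguments chosen by the method, one of
\[
    (J(u),J'(u)),\quad G(u;\alpha),\quad A_u(u,\alpha),\quad Bh,\quad\text{or}\quad wB,
\]
where $B$ is $G_u(u;\alpha)$, $G_\alpha(u;\alpha)$, or $N(u;\alpha)^{-1}$.
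A \emph{method of width $W$} makes at most $W$ calls in each \emph{round}.
Its calls and its output are arbitrary deterministic functions of the answers from earlier rounds.
Other computations are not counted.

The method knows $R$ and the constants of the problem class.
It is given $\alpha^0\in\dom R$, the inner solution $u^0=S(\alpha^0)$, and the multiplier $w^0\in Z^*$ with $J'(u^0)+w^0G_u(u^0;\alpha^0)=0$.
It is not given an initial Jacobian.
The norms of $U$ and $Z$ only serve the analysis, and may depend on the instance, as the $Q$-norm of \cite{SV} does.

\subsection{Algorithm}
\label{sec:algorithm}

Differentiating the inner optimality condition gives $G_uS'+G_\alpha=0$ at $(S(\alpha);\alpha)$.
At this point, therefore,
\begin{equation}
    \label{eq:identity}
    \nabla\Phi(\alpha)=wG_\alpha+(J'+wG_u)S'(\alpha)
    \quad\text{for every}\quad w\in Z^*.
\end{equation}
The method of \cite{SV} takes $w=0$ and approximates $S'$.
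The reduced adjoint approach makes the bracket small and drops it.
Algorithm~\ref{alg:main} uses both approximations, so that their errors multiply.
It also uses the approximate Jacobian $P^k$ to predict the motion of the inner solution.
In the \emph{Jacobian variant}, $P^k$ receives one splitting step every $\ell$ iterations.
In the \emph{reduced variant}, $P^k=0$ throughout.

\begin{algorithm}[t]
\caption{Corrected tracking with a lazy Jacobian}
\label{alg:main}
\begin{algorithmic}[1]
    \Require Accuracy $\eps>0$, radius $r>0$, period $\ell$, constants $L$, $T$, and $\zeta=1-1/T$.
    \State Take the given $(\alpha^0,u^0,w^0)$ and an initial $P^0$. Set $\bar u^0:=u^0$.
    \For{$k=0,1,\ldots$}
    \State $\rho^k:=J'(\bar u^k)+w^kG_u(\bar u^k;\alpha^k)$ \ and \ $g^k:=w^kG_\alpha(\bar u^k;\alpha^k)+\rho^kP^k$
    \State $\bar\alpha^k:=\prox_{R/L}(\alpha^k-g^k/L)$; \textbf{return} $\bar\alpha^k$ if $L\norm{\bar\alpha^k-\alpha^k}\le4\eps/9$
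    \State $d^k:=\min\{1,\,r/(T\norm{\bar\alpha^k-\alpha^k})\}(\bar\alpha^k-\alpha^k)$ \ and \ $\alpha^{k+1}:=\alpha^k+d^k$
    \State $u^{k+1}:=A_u(u^k+P^kd^k,\alpha^{k+1})$
    \State $\bar u^{k+1}:=\zeta(\bar u^k+P^kd^k)+(1-\zeta)u^{k+1}$
    \State On the next two lines, evaluate $G_u$, $G_\alpha$, and $N$ at $(\bar u^{k+1};\alpha^{k+1})$.
    \State $w^{k+1}:=w^k-(J'(\bar u^{k+1})+w^kG_u)N^{-1}$
    \State $P^{k+1}:=P^k-N^{-1}(G_uP^k+G_\alpha)$ in the Jacobian variant if $\ell\mid k+1$; else $P^{k+1}:=P^k$
    \EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Assumptions}
\label{sec:assumptions}

The problem class is given by constants $T\ge1$, $M\ge0$, and $L,\Delta,\Lambda,\pi_u,\pi_p>0$.

\begin{assumption}
\label{ass:main}
The solution map $S$ is continuously differentiable near $\dom R$.
For all $u,\tilde u\in U$ and $\alpha,\tilde\alpha\in\dom R$, the following hold.
\begin{enumerate}[label=(\roman*)]
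    \item $\norm{S'(\alpha)}\le\pi_u$ and $\norm{S'(\alpha)-S'(\tilde\alpha)}\le\pi_p\norm{\alpha-\tilde\alpha}$.
    \item With $\zeta:=1-1/T$ and some $\gamma_N>0$, we have $\gamma_N\norm{N(u;\alpha)^{-1}}\le1$,
    \[
        \norm{A_u(u,\alpha)-S(\alpha)}\le\zeta\norm{u-S(\alpha)},
        \quad\text{and}\quad
        \norm{\Id-N(u;\alpha)^{-1}G_u(u;\alpha)}\le\zeta.
    \]
    \item $J'$ is $L_J$-Lipschitz, $\norm{J'(S(\alpha))}\le B_J$, and
    \begin{align*}
        \norm{G_u(u;\alpha)-G_u(\tilde u;\tilde\alpha)}&\le L_G(\norm{u-\tilde u}+\pi_u\norm{\alpha-\tilde\alpha}),\\
        \norm{G_\alpha(u;\alpha)-G_\alpha(\tilde u;\alpha)}&\le L_G\pi_u\norm{u-\tilde u},
    \end{align*}
    for some $L_J,B_J,L_G\ge0$ with $TL_G/\gamma_N\le M$ and $L_J+TL_GB_J/\gamma_N\le\Lambda$.
    \item $\nabla\Phi$ is $L$-Lipschitz on $\dom R$, and $(\Phi+R)(\alpha^0)-\inf(\Phi+R)\le\Delta$.
\end{enumerate}
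\end{assumption}

\begin{remark}[Interpretation]
Conditions (i) and (ii) are global forms of the properties from which \cite[Sections 3 and 4]{SV} derives its tracking inequalities.
By a Neumann series, (ii) implies $\norm{G_u^{-1}}\le T/\gamma_N$.
Hence $\Lambda$ bounds the Lipschitz factor in $u$ of $J'+wG_u$ when $w$ is an exact multiplier.
The constant $M$ only affects how small $\eps$ has to be.
The usual estimates of $L$ contain the term $\Lambda\pi_u^2$, which is why we later restrict the lower bound to $L\ge\Lambda\pi_u^2$.
\end{remark}

\subsection{Convergence analysis}
\label{sec:convergence}

The outer iterate travels at most the distance $r$ in $T$ iterations.
We first show that the gradient error is of first order in $r$ without the Jacobian, and of second order with it.

\begin{lemma}
\label{lemma:tracking}
Suppose Assumption~\ref{ass:main} holds and $14M\pi_ur\le1$.
In the reduced variant let $\beta:=\pi_u$.
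In the Jacobian variant let $\beta:=3\ell\pi_pr$, and suppose that $\beta\le\pi_u$ and $\norm{P^0-S'(\alpha^0)}\le2\ell\pi_pr$.
Then $\norm{g^k-\nabla\Phi(\alpha^k)}\le20\Lambda\pi_u\beta r$ on every iteration.
\end{lemma}

\begin{proof}
By convexity, all $\alpha^k\in\dom R$.
Write $\delta_k:=\norm{u^k-S(\alpha^k)}$, $\bar\delta_k:=\norm{\bar u^k-S(\alpha^k)}$, and $k':=\ell\lfloor k/\ell\rfloor$.
We prove by induction that
\begin{equation}
    \label{eq:induction}
    \delta_k\le\beta r,\quad
    \bar\delta_k\le2\beta r,\quad
    \norm{\rho^k}\le12\Lambda\pi_ur,\quad
    \norm{P^k-S'(\alpha^{k'})}\le2\ell\pi_pr,
\end{equation}
the last bound in the Jacobian variant only.
This holds for $k=0$. Suppose it holds for $k$.
Since $w^k=(\rho^k-J'(\bar u^k))G_u(\bar u^k;\alpha^k)^{-1}$, we have
\begin{equation}
    \label{eq:multiplier}
    L_J+L_G\norm{w^k}\le\Lambda+M(\norm{\rho^k}+\Lambda\bar\delta_k)\le\Lambda(1+14M\pi_ur)\le2\Lambda.
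\end{equation}

Every $\alpha$ on the segment $[\alpha^k,\alpha^{k+1}]$ is within $\ell r/T$ of $\alpha^{k'}$.
In both variants, therefore, $\norm{P^k-S'(\alpha)}\le\beta$ on this segment.
It follows that $\norm{P^k}\le2\pi_u$ and $\norm{S(\alpha^{k+1})-S(\alpha^k)-P^kd^k}\le\beta r/T$.
Hence
\[
    \delta_{k+1}\le\zeta\delta_k+\beta r/T\le\beta r
    \quad\text{and}\quad
    \bar\delta_{k+1}\le\zeta\bar\delta_k+(\beta r+\delta_{k+1})/T\le2\beta r.
\]

The averaged iterate moves slowly.
Indeed, $\bar u^{k+1}-\bar u^k=\zeta P^kd^k+(1-\zeta)(u^{k+1}-\bar u^k)$, so
\[
    \norm{\bar u^{k+1}-\bar u^k}\le2\pi_u\norm{d^k}+(\delta_{k+1}+\bar\delta_k)/T\le5\pi_ur/T.
\]
We now evaluate $G_u$, $G_\alpha$, and $N$ at $(\bar u^{k+1};\alpha^{k+1})$, and set $\tilde\rho:=J'(\bar u^{k+1})+w^kG_u$.
By \eqref{eq:multiplier}, $\norm{\tilde\rho-\rho^k}\le12\Lambda\pi_ur/T$.
As $\rho^{k+1}=\tilde\rho(\Id-N^{-1}G_u)$, the third bound in \eqref{eq:induction} holds for $k+1$.

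The fourth bound only needs proof when $k+1=k'+\ell$. With $S'=S'(\alpha^{k+1})$, then
\[
    P^{k+1}-S'=(\Id-N^{-1}G_u)(P^k-S')-N^{-1}(G_uS'+G_\alpha).
\]
The first term has norm at most $2\zeta\ell\pi_pr+\ell\pi_pr/T$.
The last bracket would vanish at the exact inner solution.
The second term thus has norm at most $2M\pi_u\bar\delta_{k+1}/T\le12M\pi_ur\cdot\ell\pi_pr/T\le\ell\pi_pr/T$.
This completes the induction.

Finally, let $\hat u:=S(\alpha^k)$ and $\hat\rho:=J'(\hat u)+w^kG_u(\hat u;\alpha^k)$. By \eqref{eq:identity},
\[
    g^k-\nabla\Phi(\alpha^k)
    =w^k[G_\alpha(\bar u^k;\alpha^k)-G_\alpha(\hat u;\alpha^k)]
    +(\rho^k-\hat\rho)S'(\alpha^k)+\rho^k[P^k-S'(\alpha^k)].
\]
By \eqref{eq:multiplier} and \eqref{eq:induction}, its norm is at most $4\Lambda\pi_u\bar\delta_k+\beta\norm{\rho^k}\le20\Lambda\pi_u\beta r$.
\end{proof}

We obtain the upper bound by choosing the variant that allows the larger radius.

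\begin{theorem}
\label{thm:upper}
Suppose Assumption~\ref{ass:main} holds, $1\le W\le n$, and, with $1/0=\infty$,
\begin{equation}
    \label{eq:eps-upper}
    0<\eps\le\min\Bigl\{\frac{\Delta\pi_p}{\pi_u},\ \frac{\Lambda\pi_u}{M},\ \frac{\Lambda\pi_p}{M^2\pi_u}\Bigr\}.
\end{equation}
Then, for $\ell=\lceil n/W\rceil$ and a suitable variant and radius, Algorithm~\ref{alg:main} returns an $\eps$-stationary point within $C(1+\Cost)$ rounds of width $W$.
This includes the computation of $P^0$.
\end{theorem}

\begin{proof}
Let $r:=\max\{r_1,r_2\}$ for $r_1:=\sqrt{\eps/(540\ell\Lambda\pi_u\pi_p)}$ and $r_2:=\eps/(180\Lambda\pi_u^2)$.
Then $14M\pi_ur\le1$ by \eqref{eq:eps-upper}.
If $r_1<r_2$, we use the reduced variant.
Otherwise we use the Jacobian variant, for which $\beta r_1=\pi_ur_2$ shows that $\beta\le\pi_u$.

In the latter case we form $P^0$ by splitting steps at $(u^0;\alpha^0)$, starting from zero.
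With $x:=\pi_u/(2\ell\pi_pr)>1$, the accuracy required in Lemma~\ref{lemma:tracking} is reached after $\lceil T\log x\rceil\le Tx$ steps.
Each step takes at most $3\ell$ rounds.
By \eqref{eq:eps-upper}, the total is at most $2T\Delta/(\eps r)$.

In both cases Lemma~\ref{lemma:tracking} gives $\norm{g^k-\nabla\Phi(\alpha^k)}\le\eps/9$.
Let $D:=L\norm{\bar\alpha^k-\alpha^k}$.
We have $-g^k-L(\bar\alpha^k-\alpha^k)\in\partial R(\bar\alpha^k)$, so $\bar\alpha^k$ is $(2D+\eps/9)$-stationary.
A returned point is therefore $\eps$-stationary.
The same inclusion and the convexity of $R$ give $R(\alpha^{k+1})-R(\alpha^k)+\iprod{g^k}{d^k}\le-D\norm{d^k}$.
If the algorithm does not return, then $D>4\eps/9$, and the descent inequality for $\Phi$ shows that $\Phi+R$ decreases by at least
\[
    \norm{d^k}\Bigl(D-\frac{\eps}{9}-\frac{L}{2}\norm{d^k}\Bigr)
    \ge\norm{d^k}\Bigl(\frac D2-\frac\eps9\Bigr)
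    \ge\frac{\eps}{9}\min\Bigl\{\frac rT,\frac{4\eps}{9L}\Bigr\}.
\]
There are thus at most $\max\{9T\Delta/(\eps r),\,21L\Delta/\eps^2\}\le C\Cost$ such iterations.
Each makes at most seven calls, apart from the Jacobian step, which takes at most $3\ell$ rounds once every $\ell$ iterations.
\end{proof}

\begin{remark}[Condition numbers]
Consider gradient steps on a $1/\kappa$-strongly convex inner objective.
If its gradient and Hessian, as well as $J$ and $J'$, are $1$-Lipschitz, we can take $T,M,\Lambda,\pi_u$ of order $\kappa$, and $L,\pi_p$ of order $\kappa^3$.
Theorem~\ref{thm:upper} then gives $O(\Delta\kappa^3\eps^{-2}+\Delta\sqrt n\,\kappa^{7/2}\eps^{-3/2})$ calls in total.
This improves on the dimension-free upper bound in \cite{CJZ} when $n\eps$ is small.
It does require storing $P^k$, and products with this stored matrix are not counted as calls.
Our lower bound concerns the class of Assumption~\ref{ass:main}, not this subclass.
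\end{remark}

\section{A hard inner problem}
\label{sec:inner}

In Section~\ref{sec:inner-construction} we construct a denoising problem whose solution map has small curvature, but takes many orthonormal values.
In Section~\ref{sec:inner-estimates} we bound how many of these values can be approximated with a given number of calls.

\subsection{Construction}
\label{sec:inner-construction}

We fix once and for all a smooth non-increasing $\eta:\R\to[0,1]$ with $\eta=1$ on $(-\infty,1/16]$ and $\eta=0$ on $[1/4,\infty)$.
Let $r\ge1$, let $4\le\lambda\le m=2^q$ be powers of two, and set $\nu:=m/\lambda$.
We will have $m$ \emph{states}, grouped into $\nu$ \emph{phases} of length $\lambda$.
For $n=n_1+1+qn_0$, we split
\[
    \alpha=(\alpha_*,\alpha_0,\ldots,\alpha_{q-1})\in\R^{n_1+1}\times(\R^{n_0})^q
\]
into a \emph{pointer} $\alpha_*=(\alpha_*',\tau)\in\R^{n_1}\times\R$ and $q$ \emph{registers}.

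Let $\Idx:=\{0,\ldots,\nu-1\}\times\{1,\ldots,n_1\}$.
Define $b=(b_0,\ldots,b_{\nu-1}):\R^{n_1+1}\to\R^{\Idx}$ by
\[
    b_j(\alpha_*):=\eta\Bigl(\frac{\norm{\alpha_*'}^2+(\tau-j\lambda r)^2}{(\lambda r)^2}\Bigr)\frac{\alpha_*'}{r}.
\]
The blocks $b_j$ are supported in balls with disjoint interiors.
Each is obtained from the map $\alpha_*\mapsto\eta(\norm{\alpha_*}^2)\alpha_*'$ by a translation, a dilation by $\lambda r$, and multiplication by $\lambda$.
Hence, for an absolute constant $C_b\ge1$,
\begin{equation}
    \label{eq:b}
    \norm{b'}\le C_b/r,\qquad
    \norm{b''}\le C_b/(\lambda r^2),\qquad
    b(re_l,j\lambda r)=e_{(j,l)}\quad\text{for all }(j,l)\in\Idx.
\end{equation}

Let $H:=\ell^2(\N;\R^{\Idx})$, and let $V(x_0,x_1,\ldots):=(0,x_0,x_1,\ldots)$ be the shift on $H$.
We identify $\R^{\Idx}$ with the subspace $E\subset H$ of sequences supported at the index zero.
Let $X:=H\oplus H_0$ for another separable infinite-dimensional Hilbert space $H_0$.
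Define the difference operator $K:=(V^*-\Id)/2$ on $H$, and $K:=0$ on $H_0$, so that $\norm K\le1$.
For $T>7$, set
\[
    a:=1-\frac7T,\qquad\gamma:=\frac{1-a}{2\sqrt a},\qquad c_a:=\sqrt{\frac{1+a}{1-a}}.
\]
Our inner problem is
\begin{equation}
    \label{eq:denoise}
    \min_{z\in\R^n,\,x\in X}~\frac\gamma2\norm{z-\alpha}^2+\frac\gamma2\norm{x-c_ab(\alpha_*)}^2+\frac1{2\gamma}\norm{Kx}^2.
\end{equation}
With $u=(z,x,y)\in U=Z:=\R^n\times X\times X$, its primal-dual optimality condition and a preconditioner are
\[
    G(u;\alpha):=\begin{pmatrix}\gamma(z-\alpha)\\\gamma(x-c_ab(\alpha_*))+K^*y\\\gamma y-Kx\end{pmatrix}
    \quad\text{and}\quad
    Q:=\begin{pmatrix}2\Id&0&0\\0&2\Id&-K^*\\0&-K&2\Id\end{pmatrix}.
\]
We have $\Id\le Q\le3\Id$, and equip $U$ with the $Q$-norm.
We take $N:=G_u+Q$, which is block lower triangular, and $A_u(u,\alpha):=u-N^{-1}G(u;\alpha)$.
This is one step of the primal-dual proximal splitting of \cite{CP} with step lengths $1/2$; compare \cite[Section 3]{SV}.
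Finally, we define the isometry $\Xi:\R^{\Idx}\to H$ and the orthonormal vectors $\xi_\iota$ by
\[
    \Xi e:=\sqrt{1-a^2}\,(e,ae,a^2e,\ldots)
    \quad\text{and}\quad
    \xi_\iota:=\Xi e_\iota\quad(\iota\in\Idx).
\]

\begin{lemma}
\label{lemma:inner}
We have $S(\alpha)=(\alpha,\,\Xi b(\alpha_*),\,-\sqrt a\,\Xi b(\alpha_*))$.
Assumption~\ref{ass:main}\,(i) holds with $\pi_u=C$ and $\pi_p=C/(\lambda r^2)$, condition (ii) holds, and the bounds on $G$ in (iii) hold with $L_G=0$.
\end{lemma}

\begin{proof}
We have $V^*\Xi e=a\Xi e$ and $aV\Xi e=\Xi e-\sqrt{1-a^2}\,e$.
These give $K\Xi e=-\gamma\sqrt a\,\Xi e$ and $(\gamma^2+K^*K)\Xi e=\gamma^2c_ae$, and hence the formula for $S$.
Condition (i) follows from \eqref{eq:b}.
If $h^+=(\Id-N^{-1}G_u)h$, then $(G_u+Q)h^+=Qh$, so
\[
    (1+\gamma/3)\norm{h^+}_Q^2\le\gamma\norm{h^+}^2+\norm{h^+}_Q^2=\iprod{Qh}{h^+}\le\norm h_Q\norm{h^+}_Q.
\]
Since $1+3/\gamma\le7/(1-a)=T$ and $G$ is affine in $u$, this proves (ii).
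Lastly, $G_u$ is constant, and $G_\alpha$ does not depend on $u$.
\end{proof}

\subsection{Approximation estimates}
\label{sec:inner-estimates}

One call moves information one index along $H$, so one vector $\xi_\iota$ takes of the order of $T$ calls to approximate.
However, a method can feed a new right-hand side into the same iterate on every step.
After $n_1+T$ calls, all right-hand sides of a phase have then travelled the distance $T$.
An argument based on supports therefore cannot give a lower bound of order $n_1T$.
We instead measure the progress of a subspace $Y\subset H$, with orthogonal projection $\Pi_Y$, by
\[
    \mu(Y):=\sum_{\iota\in\Idx}\norm{\Pi_Y\xi_\iota}^2.
\]
We call $Y$ \emph{admissible} if it is finite-dimensional and $V^*Y\subset Y$.
The next estimate is suggested by the Blaschke--Potapov description of such subspaces, but has a direct proof.

\begin{lemma}
\label{lemma:sum}
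Let $Y$ be admissible.
\begin{enumerate}[label=(\roman*)]
    \item If $V^*y\in Y$, then $Y+\R y$ is admissible, and $\mu(Y+\R y)\le\mu(Y)+14/T$.
    \item For $\iota\in\Idx$, the space $Y+\R\xi_\iota$ is admissible, and $\mu(Y+\R\xi_\iota)\le\mu(Y)+1$.
    \item The space $Y^+:=E\oplus VY$ is admissible, contains $Y$, and $\mu(Y^+)\le\mu(Y)+14|\Idx|/T$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Admissibility is clear, and we may assume that $y\perp Y$ and $\norm y=1$.
Let $s:=\sum_{l\ge0}a^l(V^*)^ly$.
Then $s=y+aV^*s$ with $V^*s\in Y$, so
\[
    \norm{s_0}^2+\norm{V^*s}^2=\norm s^2=1+a^2\norm{V^*s}^2.
\]
Thus $\norm{s_0}\le1$.
Since $s_0=\sum_la^ly_l$, the increase of $\mu$ is $\norm{\Xi^*y}^2=(1-a^2)\norm{s_0}^2\le14/T$.

(ii) We have $V^*\xi_\iota=a\xi_\iota$.
By Bessel's inequality, one new dimension increases $\mu$ by at most one.

(iii) Every $y\in Y$ equals $y_0+VV^*y$, so $Y\subset Y^+$.
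Moreover, $V^*Y^+=Y$ and $\dim Y^+=\dim Y+|\Idx|$.
We apply (i) $|\Idx|$ times.
\end{proof}

\section{A hard outer problem}
\label{sec:outer}

We now construct a function with $m=2^q$ successive states in only $q$ registers.
Recursive constructions of long monotone paths go back to Klee and Minty \cite{KM}.
Here the smoothness constant must not grow with the depth, and every transition must stay hidden until an inner solution has been presented.
We define the function in Section~\ref{sec:outer-construction}, and locate its stationary points in Section~\ref{sec:outer-stationary}.

\subsection{Construction}
\label{sec:outer-construction}

For $1\le j<m$, let $k(j)$ be the exponent of the largest power of two that divides $j$.
Then $j$ is the midpoint of the dyadic interval $I_j=I_j^-\cup I_j^+$, where
\[
    I_j^-:=\{j-2^{k(j)},\ldots,j-1\}
    \quad\text{and}\quad
    I_j^+:=\{j,\ldots,j+2^{k(j)}-1\}.
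\]
These intervals are the internal nodes of a binary tree whose leaves are the states $0,\ldots,m-1$.

The construction has two sets of free choices.
The first consists of unit vectors $v_1,\ldots,v_{m-1}\in\R^{n_0}$, the \emph{keys}.
The second consists of coordinates $l_0,\ldots,l_{m-1}\in\{1,\ldots,n_1\}$.
The latter give each state $i$ a target $p_i$ for the pointer, and a corresponding inner solution $\xi^i$:
\[
    p_i:=(re_{l_i},\,\lfloor i/\lambda\rfloor\lambda r)
    \quad\text{and}\quad
    \xi^i:=\Xi b(p_i)=\xi_{(\lfloor i/\lambda\rfloor,\,l_i)}.
\]

Let $\varphi(t):=\int_0^t\min\{1,\max\{0,s\}\}\,ds$, and let $\omega(z):=\varphi(\norm z)$ be the Huber function.
Both $\omega$ and $\nabla\omega(z)=z/\max\{1,\norm z\}$ are $1$-Lipschitz.
We split $z\in\R^n$ in the same way as $\alpha$, and set $D_k:=16r2^{2k/3}$.
For $1\le j<m$ and $k=k(j)$, define the following functions of $z_k$:
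\[
    \psi_j:=2\iprod{v_j}{z_k}-\sqrt{1+\norm{z_k}^2},\qquad
    \chi_j:=1-\eta(\psi_j/D_k),\qquad
    \theta_j:=2\varphi(\psi_j)-2\varphi(\psi_j-D_k).
\]
The function $\psi_j$ is concave, with
\begin{equation}
    \label{eq:psi}
    1\le\norm{\nabla\psi_j}\le3,\qquad
    \norm{\nabla^2\psi_j}\le(1+\norm{z_k}^2)^{-1/2},\qquad
    \psi_j\le\norm{z_k}.
\end{equation}
It is negative whenever $\iprod{v_j}{z_k}\le\norm{z_k}/2$.
The switch $\chi_j$ is zero for $\psi_j\le1$, and one for $\psi_j\ge D_k$.
As a function of $\psi_j$, the term $\theta_j\in[0,2D_k]$ is non-decreasing, vanishes on $(-\infty,0]$, and has slope $2$ on $[1,D_k]$.

Let $\tilde D_j:=D_{k(j)}+\lambda r$ if $\lambda\mid j$, and $\tilde D_j:=D_{k(j)}$ otherwise.
Then $\norm{p_j-p_{j-1}}\le\tilde D_j$.
With the absolute constants $C_\eta:=5C_b\sup|\eta'|$ and $C_*:=4C_b(1+C_\eta)$, we attach to state $i$ the function
\begin{multline}
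    \label{eq:leaf}
    f_i(z,x):=C_*\omega(z_*-p_i)-(C_*+5)\sum_{j=1}^i\tilde D_j
    \\
    +\eta(\norm{x-\xi^i}^2)\bigl[\omega(z_{k(i+1)}-5v_{i+1})-\omega(z_{k(i+1)})\bigr].
\end{multline}
The last term is omitted for $i=m-1$.
We then define recursively
\begin{equation}
    \label{eq:tree}
    F_{\{i\}}:=f_i,\qquad
    F_{I_j}:=(1-\chi_j)F_{I_j^-}+\chi_jF_{I_j^+}-\theta_j,\qquad
    F:=F_{\{0,\ldots,m-1\}}+\sum_{k=0}^{q-1}\omega(z_k).
\end{equation}
We take $J(z,x,y):=F(z,x)$ and $R=0$, so that
\begin{equation}
    \label{eq:Phi}
    \Phi(\alpha)=F(\alpha,\Xi b(\alpha_*)).
\end{equation}
As $\Xi$ is an isometry, $\Phi$ does not depend on $T$.

The terms have the following roles.
In state $i$, the first term of \eqref{eq:leaf} pulls the pointer to $p_i$.
Once $x$ is near $\xi^i$, the last term pulls one register towards the next key.
The term $\theta_{i+1}$ then drives this register on until the switch $\chi_{i+1}$ has flipped.
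The flip releases all lower registers for reuse with new keys.

\begin{lemma}
\label{lemma:order}
We have $0\le F_{I_j^-}-F_{I_j^+}\le Cr2^{k(j)}$ everywhere, and $\Phi(0)-\inf\Phi\le Crm$.
\end{lemma}

\begin{proof}
The last term of \eqref{eq:leaf} is at most $5$ in absolute value, and $\tilde D_j\ge16$.
Hence
\[
    4\tilde D_j\le f_{j-1}-f_j\le(2C_*+6)\tilde D_j.
\]
We also have $\sum_{k'<k}2D_{k'}\le4D_k$.
By induction, every dyadic interval $I$ of length $2^k$ therefore satisfies
\[
    f_{\max I}-4D_k\le F_I\le f_{\min I}.
\]
With $k=k(j)$, this gives $F_{I_j^-}\ge f_{j-1}-4D_k\ge f_j\ge F_{I_j^+}$.

The set $I_j\setminus\{\min I_j\}$ consists of $2^{k-k'}$ indices $j'$ with $k(j')=k'$ for each $k'\le k$.
It contains at most $2^{k+1}/\lambda$ multiples of $\lambda$.
The sum of $\tilde D_{j'}$ over this set is thus at most $16r2^k\sum_{k'}2^{-k'/3}+r2^{k+1}\le Cr2^k$.
This proves the upper bound on the difference.
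Applied at the root, it also gives $F\ge-Crm$, while $\Phi(0)\le C_*r+5$.
\end{proof}

We prove the next lemma in Appendix~\ref{sec:smooth}.

\begin{lemma}
\label{lemma:smooth}
The gradients of $F$ and $\Phi$ are Lipschitz with an absolute constant. They are bounded by $Cm^{1/3}$.
\end{lemma}

\subsection{Stationary points}
\label{sec:outer-stationary}

States whose keys have not been found are invisible.

\begin{lemma}
\label{lemma:local}
If $\psi_j<0$ at $z$ for all $j>s$, then near $(z,x)$ the function $F$ is determined by $v_1,\ldots,v_s$ and $f_0,\ldots,f_s$.
\end{lemma}

\begin{proof}
For $j>s$ we have $\chi_j=\theta_j=0$ near $z$, so $F_{I_j}=F_{I_j^-}$ there.
This removes each leaf $i>s$ from \eqref{eq:tree}, because $i\in I_i^+$.
\end{proof}

On the other hand, the gradient can be small only in the last state.

\begin{lemma}
\label{lemma:stationary}
If $\norm{\nabla\Phi(\alpha)}<1$, then $\psi_{m-1}>0$ at $\alpha$.
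\end{lemma}

\begin{proof}
We descend from the root of the tree.
Suppose we have reached $I_j$, and that the switches of all its ancestors are constant near $\alpha$ and select $I_j$.
Let $k=k(j)$.
The switches and $\theta$-terms of the ancestors and descendants of $I_j$ depend on other registers than $\alpha_k$.
Hence
\[
    \nabla_{\alpha_k}\Phi(\alpha)=h-\sigma\nabla\psi_j
    \quad\text{with}\quad
    \sigma=\frac{d\theta_j}{d\psi_j}+\frac{d\chi_j}{d\psi_j}\bigl(F_{I_j^-}-F_{I_j^+}\bigr).
\]
Here $h$ comes from $\omega(\alpha_k)$ and the last terms of the leaves.
It is a convex combination of values of $\nabla\omega$, so $\norm h\le1$.
If $\psi_j\in[1,D_k]$, then $\sigma\ge2$ by Lemma~\ref{lemma:order}, and \eqref{eq:psi} gives $\norm{\nabla\Phi(\alpha)}\ge1$.
Thus $\psi_j<1$ or $\psi_j>D_k$.
Near $\alpha$ the switch $\chi_j$ is then identically zero or one, and we continue to $I_j^-$ or $I_j^+$, respectively.

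We arrive at a leaf $i$.
Near $\alpha$, the function $F$ equals $f_i+\sum_k\omega(z_k)$ minus the terms $\theta_j$ along the path.
By \eqref{eq:b}, the last term of \eqref{eq:leaf} contributes at most $C_\eta$ to the norm of $\nabla_{\alpha_*}\Phi$.
Therefore $C_*\min\{1,\norm{\alpha_*-p_i}\}<1+C_\eta$, so $\norm{\alpha_*-p_i}<1/(4C_b)$.
It follows that $\norm{\Xi b(\alpha_*)-\xi^i}<1/4$, and the factor $\eta$ in \eqref{eq:leaf} equals one.

Suppose $i<m-1$, and let $j=i+1$ and $k=k(j)$.
Since $i\in I_j^-$, the path turned left at $I_j$, so $\psi_j(\alpha_k)<1$.
Moreover,
\[
    \nabla_{\alpha_k}\Phi(\alpha)=\nabla\omega(\alpha_k-5v_j)-\sigma\nabla\psi_j(\alpha_k)
    \quad\text{for some}\quad\sigma\ge0.
\]
We have $\psi_j(5v_j)=10-\sqrt{26}>4$.
Thus $\norm{5v_j-\alpha_k}\ge1$ by \eqref{eq:psi}, and $\iprod{\nabla\psi_j(\alpha_k)}{5v_j-\alpha_k}\ge0$ by concavity.
The derivative of $\Phi$ in the unit direction of $5v_j-\alpha_k$ is then at most $-1$, a contradiction.
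Hence $i=m-1$, and the path turned right at $I_{m-1}$.
\end{proof}

\section{Lower bounds}
\label{sec:lower}

In Section~\ref{sec:resisting} we make the free choices in response to a given method.
In Section~\ref{sec:scaling} we rescale the resulting instances to match \eqref{eq:cost}.
Throughout, $\alpha^0=0$.

\subsection{Resisting oracles}
\label{sec:resisting}

We take registers of dimension
\begin{equation}
    \label{eq:n0}
    n_0:=\lfloor8\log(WmT+1)\rfloor+1.
\end{equation}
We say that the key $v_j$ \emph{avoids} $z\in\R^n$ if $\iprod{v_j}{z_{k(j)}}\le\norm{z_{k(j)}}/2$. Then $\psi_j<0$ at $z$.
By Hoeffding's inequality, a uniformly random vector in $\{\pm n_0^{-1/2}\}^{n_0}$ fails to avoid a given point with probability at most $e^{-n_0/8}$.
Any $WmT+1$ points are therefore avoided by some key.

We also hide the coordinates of $X$.
The method works in a fixed copy $\tilde X$ of $\ell^2$.
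The variables $x$ and $y$ of the instance are transported to $\tilde X$ by a unitary map $O:\tilde X\to X$.
This changes no constants.

\begin{lemma}
\label{lemma:resist}
Let $T\ge250$, $\lambda\le n_1/16$, and $W\lambda\le8n_1$.
Consider a method of width $W$ that uses at most $mT/2000$ rounds.
Then the keys, the coordinates $l_i$, and $O$ can be chosen so that its output on the instance of Sections~\ref{sec:inner} and~\ref{sec:outer} satisfies $\norm{\nabla\Phi(\alpha)}\ge1$.
\end{lemma}

\begin{proof}
Let $k_0:=\lfloor T/250\rfloor\ge1$.
Write $Y^{+k}$ for the result of applying $Y\mapsto Y^+$ a total of $k$ times.
We call $\iota\in\Idx$ \emph{exposed by $Y$} if $\norm{\Pi_{Y^{+k_0}}\xi_\iota}^2\ge1/2$.

\emph{The strategy.}
After round $t$ we hold a current state $s$ and an admissible space $Y_t\supset E$ that contains $\xi^0,\ldots,\xi^{s-1}$.
The choices $v_1,\ldots,v_s$ and $l_0,\ldots,l_s$ have been made.
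The map $O$ has been defined as an isometry from a finite-dimensional subspace of $\tilde X$ onto the sum of $Y_t$ and a subspace of $H_0$.
Initially $s=0$ and $Y_0=E$.
On entering a state $s$, we choose $l_s$ so that $(\lfloor s/\lambda\rfloor,l_s)$ is not exposed by the current space, if this is possible, and arbitrarily otherwise.
The initial data $u^0=0$ and $w^0$ have no components in $X$, and depend only on $l_0$.

When the calls of round $t+1$ arrive, we proceed as follows.
\begin{enumerate}[label=(\alph*)]
    \item We extend $O$ to all $\tilde X$-components of the arguments, sending new orthogonal directions to new directions in $H_0$.
    All these components then lie in $Y_t\oplus H_0$.
    \item Each call applies $K^*$ at most once, and then to a multiple of a component of its argument.
    If $y\in Y_t$ is the $H$-part of this component, we add $Vy$ to the space.
    \item If some call to $J$ has $\norm{x-\xi^s}\le1/2$, we \emph{advance}.
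    That is, we add $\xi^s$ to the space, choose $v_{s+1}$ to avoid the $z$-components of all calls to $J$ so far, including the present round, and enter state $s+1$.
    \item We call the enlarged space $Y_{t+1}$, and extend $O$ so that its range includes $Y_{t+1}$.
\end{enumerate}
By Lemma~\ref{lemma:sum}, $Y_{t+1}$ is admissible, and hence invariant under $K$.
The answers of $G$, $A_u$, and all linear operators are therefore determined, and their $X$-components lie in the range of $O$.

All later keys will also avoid the present calls.
By Lemma~\ref{lemma:local}, the calls to $J$ then only involve $f_0,\ldots,f_s$, for the value of $s$ at the start of the round.
If we have not advanced, the last term of $f_s$ vanishes near every call.
In either case these answers are determined as well.
Their $x$-components are combinations of $x$ and vectors $\xi^i\in Y_{t+1}$, so they too lie in the range of $O$.

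\emph{The last state is not reached.}
Suppose that we enter state $m-1$ in round $t\le mT/2000$.
Observe that $E=\{0\}^+$ and $m=\lambda|\Idx|/n_1$.
Lemma~\ref{lemma:sum} gives
\[
    \mu(Y_t^{+k_0})\le\frac{14}{T}(k_0+1)|\Idx|+\frac{14}{T}Wt+m
    \le\frac{|\Idx|}{8}+\frac{|\Idx|}{16}+\frac{|\Idx|}{16}=\frac{|\Idx|}{4}.
\]
So $Y_t$ exposes at most half of $\Idx$.
At least half of the phases thus contain an index that is exposed neither by $Y_t$ nor by any earlier space.
Consequently, for at least $m/2-1\ge m/4$ states $s<m-1$, we chose an unexposed index.

Let such a state be entered in round $t'$, with $t'=0$ for $s=0$.
Until the next advance, only (b) enlarges the space, so $Y_{t'+k}\subset Y_{t'}^{+k}$.
The distance from $\xi^s$ to $Y_{t'}^{+k_0}\oplus H_0$ exceeds $1/\sqrt2$.
By (a), there is therefore no advance in the $k_0+1\ge T/250$ rounds after $t'$.
Summing over these states gives $t\ge mT/1000$, a contradiction.

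\emph{Conclusion.}
When the method stops, $v_{m-1}$ is still free.
We choose all remaining keys to avoid the output and all calls to $J$.
We choose the remaining $l_i$ arbitrarily, and extend $O$ to a unitary map.
The resulting instance gives exactly the answers above.
As $\psi_{m-1}<0$ at the output, Lemma~\ref{lemma:stationary} proves the claim.
\end{proof}

For the first term of \eqref{eq:cost} we need no help from the inner problem.

\begin{lemma}
\label{lemma:direct}
Fix all $l_i=1$.
Suppose a deterministic method evaluates $\Phi$ and $\nabla\Phi$ at up to $W$ points in each of at most $m-2$ rounds.
Then the keys can be chosen so that its output satisfies $\norm{\nabla\Phi(\alpha)}\ge1$.
\end{lemma}

\begin{proof}
In round $t$ we choose $v_t$ to avoid all points so far, including those of this round.
At the end we choose the remaining keys to avoid all points and the output.
By Lemma~\ref{lemma:local}, the answers in round $t$ involve only $f_0,\ldots,f_{t-1}$, and hence only $v_1,\ldots,v_t$.
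We finish with Lemma~\ref{lemma:stationary}.
\end{proof}

\subsection{General constants}
\label{sec:scaling}

We now come to our main result.

\begin{theorem}
\label{thm:lower}
There are absolute constants $c,C>0$ with the following property.
Let $T\ge1$, $1\le W\le n$, and $L\ge\Lambda\pi_u^2$. Suppose that
\begin{equation}
    \label{eq:eps-lower}
    0<\eps\le c\min\Bigl\{\frac{\Delta\pi_p}{\pi_u},\ \pi_u\sqrt{\Lambda\Delta}\Bigr\}
    \quad\text{and}\quad
    n\ge C\log\frac{L\Delta}{\eps^2}\,\log\frac{WTL\Delta}{\eps^2}.
\end{equation}
Then every deterministic method of width $W$ that uses at most $c\,\Cost$ rounds fails to return an $\eps$-stationary point on some instance satisfying Assumption~\ref{ass:main}.
This instance has $R=0$ and $L_G=0$, and its inner problem is a strongly convex quadratic on a separable Hilbert space.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lemma:inner}, \ref{lemma:order}, and~\ref{lemma:smooth}, there is an absolute constant $C_0\ge1$ such that the unscaled instance has the following bounds.
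The maps $J'$, $S$, and $\nabla\Phi$ are $C_0$-Lipschitz, $S'$ is $C_0/(\lambda r^2)$-Lipschitz, and the gap is at most $C_0rm$.
Moreover, $J'$ is bounded.
It suffices to treat the two terms of $\Cost$ separately.
In both cases we will have $m\le L\Delta/\eps^2$.
By \eqref{eq:n0} and \eqref{eq:eps-lower}, then $n\ge128$ and $n_1:=n-1-qn_0\ge n/2$.

\emph{The first term.}
Take $r=1$, $\lambda=4$, $s_\alpha:=2C_0\eps/L$, and $s_J:=2\eps s_\alpha$.
Let $m$ be the largest power of two not above $\Delta/(C_0s_J)=L\Delta/(4C_0^2\eps^2)$.
By \eqref{eq:eps-lower}, $m\ge4$.
The function $\tilde\Phi(\alpha):=s_J\Phi(\alpha/s_\alpha)$ satisfies Assumption~\ref{ass:main}\,(iv).
We present it through a scalar inner problem:
\[
    G(u;\alpha):=u-\delta\tilde\Phi(\alpha),\qquad
    A_u(u,\alpha):=\delta\tilde\Phi(\alpha),\qquad
    N:=1,\qquad
    J(u):=u/\delta.
\]
Here $L_J=L_G=0$, and condition (i) holds for a small $\delta>0$ that does not depend on the keys.
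The initial data do not depend on the keys either.
Each call is answered by one evaluation of $\Phi$ and $\nabla\Phi$.
By Lemma~\ref{lemma:direct}, after $m-2$ rounds the output can be forced to satisfy $\norm{\nabla\tilde\Phi}\ge s_J/s_\alpha=2\eps$.

\emph{The second term.}
If $T<250$, this term is at most $250$ times the first, because $L\ge\Lambda\pi_u^2$.
So let $T\ge250$.
We replace $G$ and $J$ by $s_uG(u/s_u;\alpha/s_\alpha)$ and $s_JJ(u/s_u)$, where now
\[
    s_\alpha:=\frac{2C_0^3\eps}{\Lambda\pi_u^2},\qquad
    s_u:=\frac{\pi_us_\alpha}{C_0},\qquad
    s_J:=2\eps s_\alpha.
\]
This leaves $G_u$, $N$, and the contraction factors unchanged.
The Lipschitz factors of $S$, $J'$, and $\nabla\Phi$ become at most
\[
    C_0s_u/s_\alpha=\pi_u,\qquad
    C_0s_J/s_u^2=\Lambda,\qquad\text{and}\qquad
    C_0s_J/s_\alpha^2=\Lambda\pi_u^2/C_0^2\le L.
\]
That of $S'$ becomes at most $\pi_u/(s_\alpha\lambda r^2)$.
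This is at most $\pi_p$ if $\lambda r^2\ge\varrho^2:=\pi_u/(s_\alpha\pi_p)$.

Let $\lambda$ be the largest power of two not above $\max\{4,\min\{n/(64W),\varrho^2\}\}$, and take $r:=\max\{1,\varrho/\sqrt\lambda\}$.
Then $\lambda r^2\ge\varrho^2$, $\lambda\le n_1/16$, and $W\lambda\le4n\le8n_1$.
Moreover,
\[
    \lambda r\le\max\{4,\varrho^2\}
    \quad\text{and}\quad
    r\le C\max\{1,\varrho/\sqrt\ell\}.
\]
Let $m$ be the largest power of two not above $\Delta/(C_0s_Jr)$, so that the gap is at most $\Delta$.
We have $s_J=4C_0^3\eps^2/(\Lambda\pi_u^2)$ and $s_J\varrho^2=2\eps\pi_u/\pi_p$.
Hence \eqref{eq:eps-lower} gives $C_0s_J\lambda r\le\Delta$, that is, $m\ge\lambda$.

Lemma~\ref{lemma:resist} now applies.
It forces a gradient of norm at least $2\eps$ at the output of any method with at most $mT/2000$ rounds.
Finally,
\[
    mT\ge\frac{T\Delta}{2C_0s_Jr}
    \ge c\,\frac{T\Delta\Lambda\pi_u^2}{\eps^2}\min\Bigl\{1,\frac{\sqrt\ell}{\varrho}\Bigr\}
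    \ge c\,\frac{T\Delta}{\eps^2}\min\Bigl\{\Lambda\pi_u^2,\sqrt{\ell\Lambda\pi_u\pi_p\eps}\Bigr\}.
    \qedhere
\]
\end{proof}

\begin{corollary}
Let $1\le W\le n$ and $L\ge\Lambda\pi_u^2$, and suppose \eqref{eq:eps-upper} and \eqref{eq:eps-lower} hold.
Then the least number of rounds in which a deterministic method of width $W$ finds an $\eps$-stationary point of every instance satisfying Assumption~\ref{ass:main} lies between $c\,\Cost$ and $C\Cost$.
Algorithm~\ref{alg:main} attains this order.
\end{corollary}

\begin{proof}
We have $\Cost\ge1$ by \eqref{eq:eps-lower}, and combine Theorems~\ref{thm:upper} and~\ref{thm:lower}.
\end{proof}

\begin{remark}[Convex outer fitness functions]
In \cite{SV} the function $J$ is convex, while our $F$ is not.
Theorem~\ref{thm:lower} remains true for convex $J$ if $R$ may be the indicator function of a ball.
Only the second instance has to be changed.

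Before scaling, we have $\iprod{\nabla\Phi(\alpha)}{\alpha}\ge\norm\alpha-C'$, with $C'$ independent of $\alpha$ and the free choices.
Indeed, for each block of $\alpha$, the Huber terms contribute at least the norm of that block minus a constant.
The other terms are bounded, because $b$ has compact support, and $0\le\iprod{\nabla\psi_j}{\alpha_{k(j)}}-\psi_j\le1$.
A sufficiently large ball therefore has no $1/2$-stationary points on its boundary.

We then add to $z$ in \eqref{eq:denoise} a scalar $z_\circ$ with the datum $\frac\delta2\norm{S(\alpha)}^2=\frac\delta2(\norm\alpha^2+(1+a)\norm{b(\alpha_*)}^2)$.
We replace $J(u)$ by $J(u)+\frac C2\norm u^2-Cz_\circ/\delta$, with unweighted norms and $C$ from Lemma~\ref{lemma:smooth}.
This function is convex, and $\Phi$ is unchanged.
For small $\delta$, the constants on the ball change by absolute factors.
The new terms do not depend on the free choices, so the proof of Lemma~\ref{lemma:resist} is unaffected.
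\end{remark}

\appendix

\section{Smoothness of the counter}
\label{sec:smooth}

\begin{proof}[Proof of Lemma~\ref{lemma:smooth}]
Fix a line with unit direction $h$, and let $h_k$ be the component of $h$ in register $k$.
Primes denote derivatives along this line.
All functions in \eqref{eq:tree} have locally Lipschitz gradients, so their second derivatives along the line exist almost everywhere.
Let $B_k^{(1)}$ and $B_k^{(2)}$ be the essential suprema of $|F_I'|$ and $|F_I''|$ over the line and all dyadic intervals $I$ of length $2^k$.
By \eqref{eq:leaf}, $B_0^{(1)},B_0^{(2)}\le C$.

Let $k=k(j)$.
Where $\chi_j$ is not locally constant, \eqref{eq:psi} gives $\norm{z_k}\ge\psi_j\ge D_k/16$, and so $\norm{\nabla^2\psi_j}\le16/D_k$.
Therefore
\[
    |\chi_j'|\le C/D_k,\qquad
    |\chi_j''|\le C/D_k^2,\qquad
    |\theta_j'|\le C,\qquad
    |\theta_j''|\le C\norm{h_k}^2.
\]
With $F_\pm:=F_{I_j^\pm}$, differentiating \eqref{eq:tree} gives
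\begin{align*}
    F_{I_j}'&=(1-\chi_j)F_-'+\chi_jF_+'+\chi_j'(F_+-F_-)-\theta_j',\\
    F_{I_j}''&=(1-\chi_j)F_-''+\chi_jF_+''+2\chi_j'(F_+'-F_-')+\chi_j''(F_+-F_-)-\theta_j''.
\end{align*}
By Lemma~\ref{lemma:order}, $B_{k+1}^{(1)}\le B_k^{(1)}+Cr2^k/D_k+C$, so that $B_k^{(1)}\le C2^{k/3}$.
Using this and $r\ge1$, we obtain
\[
    B_{k+1}^{(2)}\le B_k^{(2)}+\frac{C2^{k/3}}{D_k}+\frac{Cr2^k}{D_k^2}+C\norm{h_k}^2
    \le B_k^{(2)}+C2^{-k/3}+C\norm{h_k}^2.
\]
Since $\sum_k\norm{h_k}^2\le1$, it follows that $B_q^{(2)}\le C$.
The sum $\sum_k\omega(z_k)$ has a $1$-Lipschitz gradient of norm at most $\sqrt q$.
Thus $|F'|\le Cm^{1/3}$ and $|F''|\le C$ along every line, which proves the claims for $F$.

The partial gradient $\nabla_xF$ is a convex combination of the $\nabla_xf_i$, and so is bounded by an absolute constant.
The claims for $\Phi$ now follow from \eqref{eq:Phi}, \eqref{eq:b}, and the chain rule.
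\end{proof}

\end{document}
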